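\documentclass[12pt,a4paper]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mo}{\mathfrak{m}}

\title[Lack of controllability for a fractional SIR model]{Generic lack of null controllability for a linearized fractional SIR model vaccinated outside a strip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a mass-action SIR model on the unit square, with spectral fractional diffusion of order $1/2<\sigma<1$ and distinct diffusion coefficients. The only control is vaccination in an open region $\omega$. For constant coefficients, the linearization at the endemic equilibrium is null controllable from every $\omega$. We prove that this is exceptional as soon as $\omega$ misses a strip parallel to a side of the square, however thin. Heterogeneities that are arbitrarily small in any given $C^m$ norm then destroy even approximate controllability. For a model that is Baire generic in the uniform topology, null controllability fails in every time, and the penalized optimal cost violates any prescribed rate of decay. This happens although both coupling coefficients vanish nowhere. The construction is impossible for classical diffusion, and it is impossible near constant coefficients under the geometric control condition.
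\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the limits of regional vaccination in the system
\begin{align}
\frac{\partial S}{\partial t}&=-d_1(-\Delta_N)^\sigma S-\beta SI-a_1(x)S+b(x)-\chi_\omega(x)u_1S,\label{eq:S}\\
\frac{\partial I}{\partial t}&=-d_2(-\Delta_N)^\sigma I+\beta SI-a_2(x)I,\label{eq:I}
\end{align}
posed in $\Omega=(0,1)^2$. Here $S$ and $I$ are the susceptible and infected densities, $(-\Delta_N)^\sigma$ is the spectral power of the Neumann Laplacian, and the vaccination rate $u_1(t,x)$ acts in $\omega\subset\Omega$. This is the model simulated by Ahmad \cite{Ah}, with the treatment rate held fixed and included in $a_2$.

Ahmad studied the existence and characterization of optimal controls for a quadratic cost. One motivation was the call of Biccari, Warma and Zuazua \cite{BWZ} for a control theory of nonlinear fractional equations. The natural improvement of those results is controllability: can regional vaccination bring every small disturbance of an equilibrium back to that equilibrium?

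Earlier work suggests that it can when $\sigma>1/2$. Micu and Zuazua \cite{MZ} and Miller \cite{Mi} proved null controllability of the scalar spectral fractional heat equation in this range; for its failure below, see \cite{MZ} and Koenig \cite{Ko}. Lissy and Zuazua \cite{LZ} transferred observability from scalar equations to systems with constant or time-dependent couplings under Kalman-type conditions. For $\sigma=1$ on smooth domains, Ammar Khodja, Benabdallah and Dupaix \cite{ABD} and Gonz\'alez-Burgos and de Teresa \cite{GT} showed that one control suffices for two equations with variable coefficients if the coupling stays away from zero on part of $\omega$. In \eqref{eq:S}--\eqref{eq:I} that coupling is $\beta I$, which is positive everywhere.

The counterexamples known to us rely on other features. Boyer and Olive \cite{BO} use couplings that vanish on $\omega$, and Duprez and Lissy \cite{DL} use first order couplings. A specially chosen integral term can also destroy the controllability of the heat equation, see Olive \cite{Ol}. We know of no earlier counterexample for fractional diffusion with nowhere vanishing zero order couplings.

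We show that the expected improvement is generically false when $1/2<\sigma<1$, $d_1\ne d_2$ and $\omega$ misses a strip parallel to a side. The models whose linearization is not even approximately controllable are dense in the uniform topology, and they accumulate in every $C^m$ at each homogeneous model (Theorem \ref{thm:dense}). This yields a lower bound for the optimal cost of a generic model (Theorem \ref{thm:generic}) and a consequence for the nonlinear system (Theorem \ref{thm:nonlinear}). The area of $\omega$ may be arbitrarily close to that of $\Omega$.

\subsection*{Model assumptions}
Write $A=(-\Delta_N)^\sigma$, $Q_T=(0,T)\times\Omega$ and $Q_\omega=(0,T)\times\omega$. Multiplying $S,I,b$ by $\beta$, we may take $\beta=1$. Until Section \ref{sec:scope} we assume the following.
\begin{enumerate}
\item $1/2<\sigma<1$, $d_1,d_2>0$ and $d_1\neq d_2$.
\item $\omega$ is open, nonempty and disjoint from $\{\ell_1<x_1<\ell_2\}$ for some $0<\ell_1<\ell_2<1$.
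\item $a_1,a_2,b,S_*,I_*$ are positive continuous functions on $\overline\Omega$, with $S_*,I_*\in D(A)$ and
\begin{equation}\label{eq:equil}
d_1AS_*+(a_1+I_*)S_*=b,\qquad d_2AI_*+a_2I_*=S_*I_*.
\end{equation}
\end{enumerate}
We call $\mo=(a_1,a_2,b,S_*,I_*)$ a \emph{model}. It is \emph{homogeneous} if all five functions are constant. The set $\E$ of models carries the uniform topology. It is an open subset of a closed subset of $C(\overline\Omega)^5$, hence a Baire space.

The linearization at the endemic equilibrium $(S_*,I_*)$ is
\begin{equation}\label{eq:lin}
\frac{\partial z}{\partial t}=-\begin{pmatrix}d_1Az_1\\ d_2Az_2\end{pmatrix}+Bz-\begin{pmatrix}\chi_\omega S_*v\\0\end{pmatrix},\qquad
B=\begin{pmatrix}-a_1-I_*&-S_*\\ I_*&S_*-a_2\end{pmatrix}.
\end{equation}
We allow controls $v\in L^2(Q_\omega)$ of any size and sign, which only strengthens negative results. The system is \emph{null controllable} in time $T$ if each $z(0)\in L^2(\Omega)^2$ can be steered to $z(T)=0$. For a vaccination price $\alpha>0$, the penalized optimal cost is
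\[
\cV_\mo(T,\alpha)=\sup_{\|z(0)\|_{L^2}\le1}\ \inf_{v}\Big(\|z(T)\|_{L^2}^2+\alpha\|v\|^2_{L^2(Q_\omega)}\Big).
\]
An \emph{invisible mode} is a nonzero $p\in D(A)^2$ such that, for some $\Lambda\in\mathbb C$,
\begin{equation}\label{eq:mode}
\begin{pmatrix}d_1Ap_1\\ d_2Ap_2\end{pmatrix}-B^{\top}p=\Lambda p,\qquad p_1=0\ \text{in }\omega.
\end{equation}
This is Fattorini's obstruction to approximate controllability \cite{Fa}: for every control,
\begin{equation}\label{eq:inv}
\int_\Omega z(T)\cdot p\,dx=e^{-\Lambda T}\int_\Omega z(0)\cdot p\,dx.
\end{equation}

Section \ref{sec:pre} collects two tools. We build approximate invisible modes in Section \ref{sec:approx} and make them exact in Section \ref{sec:exact}. Section \ref{sec:cost} contains the lower bounds, and Section \ref{sec:scope} examines the role of the assumptions.

\section{Preliminaries}\label{sec:pre}

By even reflection, real functions on $\Omega$ become functions on $\T=(\mathbb R/2\mathbb Z)^2$ that are real and even in each variable. We call these \emph{symmetric}. Let $\Pi$ be the projection onto them, obtained by taking the real part and averaging over reflections. The operator $A$ becomes the Fourier multiplier $|\xi|^{2\sigma}$, and
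\begin{equation}\label{eq:kernel}
Au(x)=\mathrm{p.v.}\!\int_\T J(x-y)(u(x)-u(y))\,dy,\qquad J(x)=c_\sigma\sum_{n\in2\mathbb Z^2}|x+n|^{-2-2\sigma},
\end{equation}
with $c_\sigma>0$. It commutes with $\Pi$ and is bounded from $C^{j+2}$ to $C^j$. It is an elliptic pseudodifferential operator of order $2\sigma$, so its commutator with a smooth function has order $2\sigma-1$. Function spaces are taken over $\T$ unless indicated. We recall that $H^{j+2}\subset C^j$, and that multiplication is continuous from $H^r\times H^j$ to $H^j$ for $r>1$ and $0\le j\le r$.

The first lemma is a periodic form of the approximation theorems of Dipierro, Savin and Valdinoci \cite{DSV} and Ghosh, Salo and Uhlmann \cite{GSU}. The inversion argument goes back to Riesz \cite{Ri}.

\begin{lemma}\label{lem:runge}
Let $O\subset\T$ be open, nonempty and invariant under the reflections. For every $j$, the functions $A\gamma+\gamma'$ with symmetric $\gamma,\gamma'\in C_c^\infty(O)$ are $C^j$-dense among smooth symmetric functions.
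\end{lemma}

\begin{proof}
Applying $\Pi$ at the end, we may ignore symmetry. By the Hahn--Banach theorem, it suffices to show that a distribution $\mu$ with $\mu=A\mu=0$ in $O$ vanishes. Translate so that $0\in O$, view $\mu$ as a periodic distribution on $\mathbb R^2$, and put $a=2+2\sigma$.

By \eqref{eq:kernel}, $\langle\mu,|x-\cdot|^{-a}\rangle=0$ for small $x$. Since $\Delta|y|^{-a}=a^2|y|^{-a-2}$, differentiation shows that $\mu$ annihilates all derivatives of $|y|^{-a-2n}$, $n\ge0$. By induction on the multi-index $\nu$, their span contains $y^\nu|y|^{-a-2n}$ whenever $n\ge|\nu|$. Thus $\mu$ annihilates $|y|^{-a}q(y/|y|^2)$ for every polynomial $q$. As $\mu$ is periodic and vanishes near $0$, and $a>2$, this pairing is continuous for some $C^n$ norm of $q$ on a fixed ball. Polynomials are dense for that norm. Hence $\mu$ annihilates $C_c^\infty(\mathbb R^2\setminus\{0\})$, and $\mu=0$.
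\end{proof}

Next, let $k\in\pi\mathbb N$ be a large parameter. A family $u=u_k$ of smooth complex functions is \emph{tame} if $\|u\|_{C^j}=O(k^\nu)$ for all $j\ge0$ and $\nu>0$. Let $\W$ be the set of families
\[
\sum_{j=0}^{n}\Pi\big(u_je^{\ii jkx_2}\big),\qquad u_j\ \text{tame},\quad n\ \text{independent of }k.
\]
It is an algebra, and its elements have $C^j$ norm $O(k^{j+\nu})$ for all $\nu>0$. We write $\W_+$ for the sums with $u_0=0$, and $\W_1$ for those with the single term $j=1$. Both are stable under multiplication by symmetric tame functions.

\begin{lemma}\label{lem:wkb}
Let $F=F(x_1)\ge0$ be smooth and $f=k^{-F}$. If $u$ is tame and $j,n\ge1$ are integers, there is a tame $\tilde u$ such that, in $H^n$,
\[
A(fue^{\ii jkx_2})=fe^{\ii jkx_2}\Big((jk)^{2\sigma}u-2\sigma\ii(jk)^{2\sigma-1}\partial_2u+k^{2\sigma-2}\tilde u\Big)+O(k^{-n}).
\]
\end{lemma}

\begin{proof}
Expand $|(0,jk)+\xi|^{2\sigma}$ at $\xi=0$ up to degree $M-1$, where $M=2n+3$. The remainder is $O(k^{2\sigma-M}|\xi|^M)$ for all $\xi$. Since $fu$ is tame, it contributes $O(k^{-n})$ in $H^n$. The polynomial part has the stated form, because $\partial_2f=0$ and every derivative of $f$ is $f$ times a tame function.
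\end{proof}

\section{Existence of approximate invisible modes}\label{sec:approx}

We describe a model by three symmetric functions $V,I,Y$, with $I>0$, through
\begin{equation}\label{eq:param}
I_*=I,\quad S_*=\frac YI,\quad a_1=V-I,\quad a_2=S_*-d_2\frac{AI}{I},\quad b=d_1AS_*+VS_*.
\end{equation}
Then \eqref{eq:equil} holds automatically, and the equations in \eqref{eq:mode} become
\begin{align}
(d_1A+V-\Lambda)p_1&=Ip_2,\label{eq:E1}\\
d_2(I\,Ap_2-p_2\,AI)-\Lambda Ip_2+Yp_1&=0.\label{eq:E2}
\end{align}
We seek $p_1$ supported in $\Sigma=\{\ell_1<|x_1|<\ell_2\}$.

The idea is as follows. Nonlocality lets a slowly varying pair solve the equations outside $\Sigma$, to high accuracy, with $p_1=0$ and $p_2>0$ there. This pair leaves an error inside $\Sigma$. We add a much larger wave that bounces between the two ends of the strip. The error can then be written as a small multiple of $p_1$, and so absorbed into $V$ and $Y$. Bouncing ball quasimodes are classical, see \cite{BZ}. So is the device of building a solution first and reading off the potential, as in Meshkov \cite{Me}.

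\subsection*{Data and conventions}
Fix an integer $m\ge2$, a number $\delta>0$, and smooth symmetric $V_0,I_0,Y_0$ with $I_0>0$. Let $\langle\cdot\rangle$ denote the mean in $x_2$, and assume that
\begin{equation}\label{eq:flat}
\langle V_0\rangle\ \text{equals a constant $v_0$ on }\Sigma.
\end{equation}
Put
\[
s=m+2,\qquad \varepsilon=k^{-m-5},\qquad \kappa=\min(2\sigma-1,2-2\sigma),\qquad c=\cos(kx_2).
\]
Two integers $N\ge L\ge1$ will be chosen in Section \ref{sec:exact}, depending only on $m$. In Sections \ref{sec:approx} and \ref{sec:exact}, the letter $C$ denotes \emph{exponents that depend only on $m$}. In particular, they do not depend on $L$ or $N$ before these are fixed. Estimates hold for large $k$, and how large may depend on all the data. A family is \emph{negligible} if it is $O(k^{-N})$ in $H^{s+4}$.

Let $\Sigma_0$ be a narrower set of the same form as $\Sigma$, with $\overline{\Sigma_0}\subset\Sigma$. Choose a smooth symmetric $F(x_1)\geq0$ that vanishes on $\Sigma_0$ and satisfies $\{F\le N+s+5\}\subset\Sigma$. Put $f=k^{-F}$. Take a symmetric $\eta\in C_c^\infty(\Sigma)$ equal to $1$ on $\{F\le N+s+5\}$. Finally, let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\zeta_j=\Theta(F-L-j)$ for $j=0,1,2$. Then
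\begin{equation}\label{eq:cut}
\zeta_0\zeta_1=\zeta_1,\qquad \zeta_1\zeta_2=\zeta_2,\qquad \eta(1-\zeta_2)=1-\zeta_2,\qquad \zeta_0=0\ \text{on }\Sigma_0.
\end{equation}

We start with the slowly varying pair, which will be $(P,R+\Lambda\gamma)$.

\begin{lemma}\label{lem:low}
There are symmetric $\gamma,P\in C_c^\infty(\Sigma_0)$, a positive symmetric $\rho\in C^\infty$, and positive symmetric functions $R,I$, smooth in $(1/\Lambda,x)$ for $1/\Lambda$ near $0$, with the following properties. We have $\|I-I_0\|_{C^m}<\delta/2$. Outside $\Sigma_0$, we have $\rho=d_2A\gamma$ and $IR=d_1AP$. In every $C^j$,
\[
d_2\Big(AR-R\,\frac{AI}{I}\Big)=\Lambda(R-\rho)+O(\Lambda^{-N}).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:runge} gives $\gamma,P$ and smooth symmetric $\rho,w$, equal to $d_2A\gamma$ and $d_1AP$ outside $\Sigma_0$, and as close as we wish to $1$ and $I_0$ in $C^m$. We arrange that $\rho,w>0$ and $\|w/\rho-I_0\|_{C^m}<\delta/2$. Define
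\[
R_0=\rho,\qquad R_{n+1}=\rho+\frac{d_2}{\Lambda}\Big(AR_n-R_n\frac{A(w/R_n)}{w/R_n}\Big).
\]
By induction, $R_n$ is positive and smooth in $(1/\Lambda,x)$ for $1/\Lambda$ near $0$, and $R_{n+1}-R_n=O(\Lambda^{-n-1})$ in every $C^j$. Take $R=R_N$ and $I=w/R$.
\end{proof}

Outside $\Sigma$ the coefficients $V$ and $Y$ have no effect, so the last correction there must come from $I$. It will involve the operator
\begin{align*}
\cD_\varphi g&=I\big(A(\varphi g)-gA\varphi\big)+\varphi\big(A(Ig)-gAI\big)\\
&=\mathrm{p.v.}\!\int_\T J(x-y)\big(I(x)\varphi(y)+\varphi(x)I(y)\big)(g(x)-g(y))\,dy.
\end{align*}
The kernel is symmetric in $x$ and $y$, and this allows us to avoid resonances. Put
\[
H=d_2\,\zeta_0\cD_R\,\zeta_0+(1-\zeta_0)A(1-\zeta_0).
\]

\begin{lemma}\label{lem:gap}
For each large $k$ there is $t\in[0,1/k]$ such that $\Lambda=d_1k^{2\sigma}+v_0+t$ satisfies
\[
\|(H-\Lambda I\rho)^{-1}\|_{H^j\to H^{j+2\sigma}}\le k^C,\qquad j=0,\dots,s.
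\]
\end{lemma}

\begin{proof}
The operator $H$ has principal symbol $(2d_2IR\zeta_0^2+(1-\zeta_0)^2)|\xi|^{2\sigma}$. It is elliptic, uniformly in $\Lambda$, and self-adjoint, with quadratic form
\[
\frac{d_2}2\iint J(x-y)\big(I(x)R(y)+R(x)I(y)\big)|\zeta_0g(x)-\zeta_0g(y)|^2+\|A^{1/2}((1-\zeta_0)g)\|_{L^2}^2.
\]
This form dominates a fixed positive multiple of $\|A^{1/2}g\|^2_{L^2}$. Let $\mu_n(t)$ be the ordered eigenvalues of $Hg=\mu I\rho g$. By the min--max principle, only $O(k^2)$ indices satisfy $\mu_n(0)\le2d_1k^{2\sigma}$.

When $t$ changes to $t'$, the positive functions $I$ and $R$ change by factors $1+O(k^{-4\sigma}|t-t'|)$. By min--max, so does each $\mu_n$. Hence only the above indices can have $|\mu_n-\Lambda|<1$, and for them $\mu_n$ is $\frac12$-Lipschitz in $t$. The set of $t$ with $|\mu_n-\Lambda|<k^{-4}$ for some $n$ therefore has measure $O(k^{-2})$. Choose $t$ outside it.

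The inverse then has norm $O(k^4)$ on $L^2$. If $(H-\Lambda I\rho)g=u$, ellipticity bounds $\|g\|_{H^{j+2\sigma}}$ by a constant times $\|u\|_{H^j}+\Lambda\|g\|_{H^j}$. Since $2\sigma>1$, induction on $j$ concludes the proof.
\end{proof}

From now on $t,\Lambda,R,I$ are these functions of $k$. The families $R,I,1/I$ are bounded in every $C^j$. Define
\[
\cL p=\Big(\big(d_1(A-k^{2\sigma})+V_0-v_0\big)p_1-Ip_2,\ \ \big(d_2A-d_2\tfrac{AI}I-\Lambda\big)p_2+\tfrac{Y_0}Ip_1\Big).
\]
For $q=(q_1,q_2)$, the equation $\cL p+qp_1=0$ is \eqref{eq:E1}--\eqref{eq:E2} with
\begin{equation}\label{eq:VY}
V=V_0+t+q_1,\qquad Y=Y_0+Iq_2.
\end{equation}

\begin{lemma}\label{lem:step}
For each $E\in\W^2$ there are $r\in k^{-\kappa}\W_+^2$ and $q'\in\W^2$ such that
\begin{equation}\label{eq:step}
fE+\cL(fr)+q'fc\in k^{-\kappa}f\,\W^2
\end{equation}
up to a negligible term. If $E_i=\Pi(u_ie^{\ii kx_2})$ with $u_i$ tame for $i=1,2$, one may take $r\in k^{-\kappa}\W_1^2$ and $q'=(-\Pi\langle u_1\rangle,0)$, and \eqref{eq:step} holds with $\W_1$ in place of $\W$.
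\end{lemma}

\begin{proof}
For the first assertion, it suffices to treat a single term $\Pi(ue^{\ii jkx_2})$ in the $i$-th component. Fix a positive multiple $M$ of $4$ with $d_2M^{2\sigma}>d_1$. Set
\[
r_i=-\frac{\Pi(ue^{\ii(j+M)kx_2})}{(d_i(j+M)^{2\sigma}-d_1)k^{2\sigma}},\qquad
q_i'=\Pi\Big(ue^{\ii jkx_2}\,\frac{e^{\ii Mkx_2}-1}{\cos(kx_2)}\Big),
\]
and let the other components vanish. Since $X^2+1$ divides $X^M-1$, the last quotient is a polynomial in $e^{\ii kx_2}$. Thus $q_i'\in\W$. By Lemma \ref{lem:wkb}, the leading terms in \eqref{eq:step} cancel, and the others are negligible or lie in $k^{-1}f\W^2$.

For the second assertion, let $v$ be the tame solution of $2\sigma\ii d_1\partial_2v=u_1-\langle u_1\rangle$ with $\langle v\rangle=0$. Take
\[
r_1=k^{1-2\sigma}\Pi(ve^{\ii kx_2}),\qquad r_2=-\frac{E_2}{(d_2-d_1)k^{2\sigma}}.
\]
By Lemma \ref{lem:wkb}, $fE+\cL(fr)$ equals $(f\Pi(\langle u_1\rangle e^{\ii kx_2}),0)$ modulo $k^{-\kappa}f\W_1^2$ and negligible terms. Finally, $\Pi(\langle u_1\rangle e^{\ii kx_2})=c\,\Pi\langle u_1\rangle$.
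\end{proof}

\begin{theorem}\label{thm:approx}
There are $V,Y\in\W$, $\phi\in c+k^{-\kappa}\W$ and $\varphi_2\in\W_+$ such that $V\to V_0$ and $Y\to Y_0$ in $C^m$ as $k\to\infty$, and the following holds. With
\[
D=d_1A+V-\Lambda,\qquad p_1=\eta f\phi,\qquad p_2=Dp_1/I,
\]
we have
\begin{align}
\|p_2-\varepsilon(R+\Lambda\gamma)-f\varphi_2\|_{H^{s+2}}&\le k^{C-N},\label{eq:p2}\\
\|d_2(I\,Ap_2-p_2\,AI)-\Lambda Ip_2+Yp_1\|_{H^s}&\le k^{C-N}.\label{eq:res}
\end{align}
\end{theorem}

\begin{proof}
We improve the residual $\cL p+qp_1$ finitely many times, and we omit negligible terms. Suppose that $p_1-fc\in k^{-\kappa}f\W$, that $q\in\W^2$, and that the residual lies in $k^{-a}f(E+k^{-\kappa}\W^2)$ with $a\ge0$. With $r,q'$ from Lemma \ref{lem:step}, replace $(p,q)$ by
\[
(\hat p,\hat q)=(p+k^{-a}fr,\ q+k^{-a}q').
\]
The term $k^{-a}fE$ of the residual becomes
\[
k^{-a}\big(fE+\cL(fr)+q'fc\big)+k^{-a}q'(\hat p_1-fc)+k^{-a}qfr_1\in k^{-a-\kappa}f\W^2 .
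\]
So each step raises $a$ by $\kappa$.

\textbf{Step 1.} Start from $p=(fc,0)$ and $q=0$. By \eqref{eq:flat} and the choice of $F$, the term $(\langle V_0\rangle-v_0)fc$ is negligible. By Lemma \ref{lem:wkb}, the residual lies in $f(E+k^{-\kappa}\W_1^2)$, where
\[
E=\big((V_0-\langle V_0\rangle)c,\ Y_0c/I\big).
\]
Use the second assertion of Lemma \ref{lem:step} until $a\ge m+1$. These steps stay within $\W_1$, and every $q'$ is tame. The first $q'$ vanishes, because $V_0-\langle V_0\rangle$ has mean zero. Hence $k^\kappa q$ is tame.

\textbf{Step 2.} Add $\varepsilon(P,R+\Lambda\gamma)$ to $p$. By Lemma \ref{lem:low}, the two components of $\cL(P,R+\Lambda\gamma)$ are
\begin{gather*}
(d_1AP-IR)+(V_0+t-\Lambda)P-\Lambda I\gamma,\\
\Lambda(d_2A\gamma-\rho)-\Lambda\big(d_2\tfrac{AI}{I}+\Lambda\big)\gamma+\tfrac{Y_0}{I}P.
\end{gather*}
They are $O(k^4)$ in every $C^j$ and vanish outside $\Sigma_0$. Since $f=1$ on $\Sigma_0$, the residual remains in $k^{-m-1}f\W^2$.

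\textbf{Step 3.} Use the first assertion of Lemma \ref{lem:step} until the residual is negligible. The new increments of $q$ lie in $k^{-m-1}\W^2$, so $q\to0$ in $C^m$. We obtain $p=f\varphi+\varepsilon(P,R+\Lambda\gamma)$ with $\varphi\in(c,0)+k^{-\kappa}\W_+^2$.

Define $V,Y$ by \eqref{eq:VY} and put $\phi=\varphi_1+\varepsilon P$, so that $p_1=f\phi$. Multiplication by $\eta$ changes $p_1$ negligibly. Redefining $p_2$ as $Dp_1/I$ then changes it by at most $k^{C-N}$ in $H^{s+2}$. This gives \eqref{eq:p2} and \eqref{eq:res}.
\end{proof}

\section{The existence of invisible modes}\label{sec:exact}

An error of size $k^{-N}$ is far larger than the factor $e^{-\Lambda T}$ in \eqref{eq:inv}. Approximate modes therefore do not suffice, and we now remove the error entirely.

\begin{theorem}\label{thm:exact}
Let $m\ge2$ and $\delta>0$, and let $V_0,I_0,Y_0$ be smooth and symmetric, with $I_0>0$ and \eqref{eq:flat}. There are symmetric $V',I',Y'$, within $\delta$ of $V_0,I_0,Y_0$ in $C^m$ and with $I'>0$, for which \eqref{eq:E1}--\eqref{eq:E2} has a symmetric solution $p'\in(C^2)^2$ with $p_1'\ne0$ supported in $\Sigma$. The real number $\Lambda$ can be taken arbitrarily large.
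\end{theorem}

\begin{proof}
Start from Theorem \ref{thm:approx}. We replace $p_1$ by $p_1+r$ and $I$ by $Ie^g$. To keep \eqref{eq:E1} exact, we replace $p_2$ by $\tilde pe^{-g}$, where $\tilde p=D(p_1+r)/I$. The left side of \eqref{eq:E2} becomes
\[
\cF(r,g)=d_2\big(Ie^gA(\tilde pe^{-g})-\tilde pe^{-g}A(Ie^g)\big)-\Lambda I\tilde p+Y(p_1+r).
\]
The map $\cF:H^{s+4\sigma}\times H^{s+2\sigma}\to H^s$ is smooth, with second derivative bounded by $k^C$ on the unit ball. Its derivative at $0$ is $(r,g)\mapsto\mathcal Mr-d_2\cD_{p_2}g$, where
\[
\mathcal Mr=d_2IA(Dr/I)-\big(d_2\tfrac{AI}I+\Lambda\big)Dr+Yr.
\]
We only need $\cF$ to vanish where $p_1$ is very small, since elsewhere it can be absorbed into $Y$. We use $g$ where $f$ is very small, and $r$ near the zeros of $\phi$. All operators below preserve symmetry, and $j$ ranges over $0,\dots,s$.

\textbf{Step 1. The correction of $I$.} Put
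\[
Gu=\zeta_0y,\qquad y=-\varepsilon^{-1}(H-\Lambda I\rho)^{-1}(\zeta_2u).
\]
Lemma \ref{lem:gap} gives $\|y\|_{H^{j+2\sigma}}\le k^C\|u\|_{H^j}$. On the support of $\zeta_0$ we have $\gamma=0$ and $d_2A\gamma=\rho$. Hence $d_2\zeta_1\cD_\gamma(\zeta_0y)=-\zeta_1I\rho y$, and \eqref{eq:cut} gives
\[
-d_2\zeta_1\cD_{\varepsilon(R+\Lambda\gamma)}Gu=-\varepsilon\zeta_1(H-\Lambda I\rho)y=\zeta_2u.
\]
Let $h=p_2-\varepsilon(R+\Lambda\gamma)$. Since $\varphi_2\in\W_+$, Lemma \ref{lem:wkb} shows that $A(f\varphi_2)\in k^{2\sigma}f\W$ up to a negligible term. Also $f\le k^{-L}$ on the support of $\zeta_0$, and $N\ge L$. Thus \eqref{eq:p2} yields
\[
\|\zeta_0h\|_{H^{s+2}}+\|\zeta_0Ah\|_{H^s}\le k^{C-L}.
\]
Each term of $\zeta_1\cD_h(\zeta_0y)$ contains the factor $\zeta_0h$ or $\zeta_0Ah$. Consequently
\[
-d_2\cD_{p_2}G=\zeta_2+K_0+K_1,\qquad K_0=-d_2\zeta_1\cD_hG,\quad K_1=-d_2(1-\zeta_1)\cD_{p_2}G,
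\]
with $\|K_0\|\le k^{C-L}$ and $\|K_1\|\le k^C$ on each $H^j$.

Although $K_1$ is large, we have $K_1^2=0$, because $\zeta_2(1-\zeta_1)=0$. So $(1+K_1)^{-1}=1-K_1$. We now fix $L$, depending only on $m$, such that $\|(1-K_1)K_0\|\le\frac12$ on each $H^j$. Then $Z_0=1+K_0+K_1$ is invertible on each $H^j$, and $\|Z_0^{-1}\|\le k^C$.

\textbf{Step 2. The correction of $p_1$.} The operator $\mathcal M-d_1d_2A^2$ has order $4\sigma-1$, since $2\sigma\le4\sigma-1$. Hence $Q=(d_1d_2)^{-1}\eta(1+A)^{-2}$ satisfies
\[
\mathcal MQ=\eta+K,\qquad \|K\|_{H^{j-1}\to H^j}\le k^C.
\]
Let $\tau>0$ be small, and put $\chi=1-\Theta(|\phi|/\tau-1)$. This smooth function equals $1$ on $\{|\phi|\le\tau\}$ and is supported in $\{|\phi|\le2\tau\}$.

As $k\to\infty$, both $\phi-\cos(kx_2)$ and $k^{-1}\partial_2\phi+\sin(kx_2)$ tend uniformly to $0$. For each $x_1$, the set $\{|\phi|\le2\tau\}$ thus lies in $O(k)$ intervals on which $|\partial_2\phi|\ge k/2$. So the support of $\chi$ has area $O(\tau)$.

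Put $\tilde\chi=(1-\zeta_2)\chi$ and $K_2=K\tilde\chi$. By \eqref{eq:cut}, $\mathcal MQ\tilde\chi=\tilde\chi+K_2$. H\"older's inequality and the embedding $L^{4/3}\subset H^{-1}$ give
\[
\|K_2\|_{L^2\to L^2}\le k^C\tau^{1/4}.
\]
We fix $\tau=k^{-L'}$, with $L'\geq1$ depending only on $m$, such that $\|Z_0^{-1}K_2\|\le\frac12$ on $L^2$. Then $Z=Z_0+K_2$ has an inverse of norm at most $k^C$ on $L^2$. With this $\tau$ we also have $\|K_2\|_{H^{j-1}\to H^j}\le k^C$ for $j\ge1$. Induction on $j$ in the identity $Z^{-1}=Z_0^{-1}(1-K_2Z^{-1})$ gives
\[
\|Z^{-1}\|_{H^s\to H^s}\le k^C.
\]

\textbf{Step 3. The nonlinear equation.} For $u\in H^s$ take $r=Q\tilde\chi u$ and $g=Gu$. By Steps 1 and 2,
\[
\cF(r,g)=\cF(0,0)+Zu+\mathcal N(u)-(1-\zeta_2)(1-\chi)u.
\]
Here $\mathcal N(0)=0$, and on a ball of radius $k^{-C}$ in $H^s$,
\[
\|\mathcal N(u)-\mathcal N(u')\|_{H^s}\le k^C(\|u\|_{H^s}+\|u'\|_{H^s})\|u-u'\|_{H^s}.
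\]
By \eqref{eq:res}, $\|\cF(0,0)\|_{H^s}\le k^{C-N}$, and no exponent $C$ depends on $N$. For $N$ large in terms of $m$, the contraction principle gives a symmetric solution of $Zu=-\cF(0,0)-\mathcal N(u)$ with $\|u\|_{H^s}\le k^{C-N}$. For this $u$,
\[
\cF(r,g)=-(1-\zeta_2)(1-\chi)u.
\]

On the support of $(1-\zeta_2)(1-\chi)$ we have $|p_1|\ge\tau k^{-L-3}$. If $N$ is large, $|p_1+r|$ is at least half of this bound there. Define
\[
V'=V,\qquad I'=Ie^g,\qquad Y'=Y+\frac{(1-\zeta_2)(1-\chi)u}{p_1+r},\qquad p'=(p_1+r,\ \tilde pe^{-g}),
\]
the quotient being zero off that support. Then \eqref{eq:E1}--\eqref{eq:E2} hold exactly, and
\[
\|I'-I\|_{C^m}+\|Y'-Y\|_{C^m}\le k^{C-N}.
\]
We fix $N>C$ meeting the above requirements, and then take $k$ large. The function $p_1'$ is nonzero, and its support lies in that of $\eta$.
\end{proof}

\begin{theorem}\label{thm:dense}
Under assumptions (1)--(3), the following hold.
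\begin{enumerate}
\item[(i)] The models that have a real invisible mode, with real $\Lambda$, are dense in $\E$.
\item[(ii)] For every $m$, each homogeneous model is a limit of such models in $C^m(\overline\Omega)^5$.
\end{enumerate}
For these models, \eqref{eq:lin} is neither approximately nor null controllable in any time.
\end{theorem}

\begin{proof}
Let $\mo\in\E$. Mollify $a_1+I_*$, $S_*$ and $I_*$ on $\T$ with a symmetric kernel, obtaining $V_0$, $S_0$ and $I_0$. Put $Y_0=S_0I_0$. Mollification commutes with $A$, and $AS_*,AI_*$ are continuous by \eqref{eq:equil}. Hence the functions given by \eqref{eq:param} for $(V_0,I_0,Y_0)$ are uniformly close to those of $\mo$. After shrinking $\Sigma$, we achieve \eqref{eq:flat} by adding to $V_0$ a uniformly small smooth even function of $x_1$.

Apply Theorem \ref{thm:exact} with $m=2$ and small $\delta$. Since $A:C^2\to C^0$ is bounded, \eqref{eq:param} again gives functions close to those of $\mo$, which are therefore positive. As $\omega\cap\Sigma=\emptyset$, this proves (i).

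A homogeneous model is smooth and already satisfies \eqref{eq:flat}. So (ii) follows from Theorem \ref{thm:exact} with $m+2$ in place of $m$. The last assertion follows from \eqref{eq:inv}.
\end{proof}

\section{Lower bounds for the optimal cost}\label{sec:cost}

If \eqref{eq:lin} is null controllable in time $T$, the closed graph theorem gives $\cV_\mo(T,\alpha)=O(\alpha)$. A generic model satisfies no prescribed bound of this kind, not even an iterated logarithmic one.

\begin{theorem}\label{thm:generic}
Assume (1)--(3). Let $\varpi$ be any positive function with $\varpi(\alpha)\to0$ as $\alpha\to0^+$. For all $\mo$ in a dense $G_\delta$ subset of $\E$,
\[
\limsup_{\alpha\to0^+}\frac{\cV_\mo(T,\alpha)}{\varpi(\alpha)}=+\infty\qquad\text{for every }T>0.
\]
In particular, for generic $\mo\in\E$, system \eqref{eq:lin} is not null controllable in any time.
\end{theorem}

\begin{proof}
Write $z(T)=U_\mo z(0)+U'_\mo v$. By Duhamel's formula, both operators depend continuously on $\mo$ in norm. The infimum defining $\cV_\mo$ may be restricted to $\|v\|\le\alpha^{-1/2}\|U_\mo\|$. Hence $\mo\mapsto\cV_\mo(T,\alpha)$ is continuous, and the sets
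\[
\E_{n,l}=\{\mo\in\E:\ \cV_\mo(n,\alpha)\le l\,\varpi(\alpha)\ \text{for all }0<\alpha\le1/l\},\qquad n,l=1,2,\dots,
\]
are closed.

If $\mo$ has a real invisible mode $p$, take $z(0)=p/\|p\|_{L^2}$ in \eqref{eq:inv}. This gives $\cV_\mo(n,\alpha)\ge e^{-2\Lambda n}$ for all $\alpha$, so $\mo\notin\E_{n,l}$. By Theorem \ref{thm:dense}, each $\E_{n,l}$ is nowhere dense.

For an integer $n\ge T$, extending controls by zero bounds $\cV_\mo(n,\alpha)$ by a multiple of $\cV_\mo(T,\alpha)$, uniformly in $\alpha$. So a model with a finite upper limit for some $T$ belongs to some $\E_{n,l}$. Baire's theorem gives the first claim, and the choice $\varpi(\alpha)=\alpha$ gives the second.
\end{proof}

\begin{remark}
Near a homogeneous model, this is genericity in the coefficients $(a_1,a_2,b)$ themselves. Indeed, let $X=\{u\in C(\overline\Omega)\cap D(A):Au\in C(\overline\Omega)\}$ with the graph norm. It embeds compactly in $C(\overline\Omega)$, because $2\sigma>1$. The derivative of \eqref{eq:equil} in $(S_*,I_*)$ is therefore Fredholm of index zero from $X^2$ to $C(\overline\Omega)^2$. On an eigenfunction of $A$ with eigenvalue $\mu$, it acts by a matrix of determinant $(d_1\mu+a_1+I_*)d_2\mu+S_*I_*>0$. It is thus invertible, and $\mo\mapsto(a_1,a_2,b)$ is a local homeomorphism.
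\end{remark}

We return to the nonlinear system. Fix $T,U_1>0$ and $z_0\in C(\overline\Omega)^2$. Let $\mathcal C(\delta)$ be the infimum of $\|u_1\|_{L^2(Q_\omega)}$ over the controls with $|u_1|\le U_1$ that steer \eqref{eq:S}--\eqref{eq:I} from $(S_*,I_*)+\delta z_0$ to $(S_*,I_*)$ in time $T$. We set $\inf\emptyset=+\infty$.

\begin{theorem}\label{thm:nonlinear}
Assume (1)--(3). For generic $\mo\in\E$ and all $T,U_1>0$, there is $z_0\in C(\overline\Omega)^2$ such that $\mathcal C(\delta)/\delta\to+\infty$ as $\delta\to0^+$.
\end{theorem}

\begin{proof}
Take $\mo$ for which \eqref{eq:lin} is not null controllable in any time, and suppose the claim fails for some $T,U_1$. Each $z_0$ then admits a sequence $\delta_n\to0^+$ and steering controls $\delta_nv_n$, with $v_n$ bounded in $L^2(Q_\omega)$.

For large $n$ the solutions $(S^n,I^n)$ are nonnegative. They are uniformly bounded, because $e^{-tA}$ is a positive contraction on $L^\infty$ and
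\[
\partial_tS^n+d_1AS^n\le U_1S^n+b,\qquad \partial_tI^n+d_2AI^n\le\|S^n\|_{L^\infty}I^n.
\]
By Gronwall's lemma, $z^n=(S^n-S_*,I^n-I_*)/\delta_n$ is bounded in $C([0,T];L^2(\Omega)^2)$. It solves \eqref{eq:lin} with control $v_n$, up to the terms $\delta_nz_1^nz_2^n$ and $\delta_n\chi_\omega v_nz_1^n$. These tend to $0$ in $L^1(Q_T)$. Passing to weak limits against smooth test functions on $[0,T]\times\T$, we obtain a solution of \eqref{eq:lin} with $z(0)=z_0$ and $z(T)=0$.

The uncontrolled semigroup is analytic, so at time $1$ it maps $L^2(\Omega)^2$ into $D(A)^2\subset C(\overline\Omega)^2$. Hence \eqref{eq:lin} is null controllable in time $T+1$, a contradiction.
\end{proof}

\section{The role of the assumptions}\label{sec:scope}

\subsection{Classical diffusion and homogeneous populations}
For $\sigma=1$, no model has an invisible mode. Indeed, $p_1=0$ in $\omega$ then forces $I_*p_2=0$ in $\omega$, and unique continuation for the inequality $|\Delta p|\le C|p|$ gives $p=0$. In this section $C$ denotes ordinary constants.

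Heterogeneity is needed as well. The next fact is a standard application of the method of Lebeau and Robbiano \cite{LR}, as in \cite{LZ,Mi}. We include it for comparison.

\begin{lemma}\label{lem:hom}
For $1/2<\sigma<1$ and a homogeneous model, \eqref{eq:lin} is null controllable in every time from every nonempty open $\omega$.
\end{lemma}

\begin{proof}
At frequency $\xi$, the time-reversed adjoint system is an equation $\dot p=-Mp$ in $\mathbb R^2$. Here $\|M\|\le C(1+|\xi|^2)$ and $\|e^{-tM}\|\le\exp\big((C-\min_id_i|\xi|^{2\sigma})t\big)$. For $T\le1$, average the identity $p(T)=e^{-(T-t)M}p(t)$ against a bump function on $(0,T)$. Substitute $I_*p_2=\dot p_1+M_{11}p_1$ and integrate by parts. This gives
\[
|p(T)|\le CT^{-3/2}(1+|\xi|^2)\|p_1\|_{L^2(0,T)}.
\]
Trigonometric polynomials with frequencies $|\xi|\le\mu$ satisfy the spectral inequality $\|u\|_{L^2(\Omega)}\le Ce^{C\mu}\|u\|_{L^2(\omega)}$. By duality, these frequencies can be steered to zero in time $T$ at cost $CT^{-3/2}e^{C\mu}$. Alternate such controls with free decay, using $\mu_j=2^j$ and times $T_j$ proportional to $2^{-j(\sigma-1/2)}$. The iteration converges because $T_j\mu_j^{2\sigma}/\mu_j\to\infty$.
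\end{proof}

\subsection{The choice of region}
Theorem \ref{thm:dense} does not hold for all regions. We say that $\omega$ satisfies the \emph{geometric control condition} if every geodesic of $\T$ meets the union $\tilde\omega$ of the reflections of $\omega$.

\begin{theorem}\label{thm:gcc}
Let $1/2<\sigma<1$, and let the open set $\omega$ satisfy the geometric control condition. Then the models without invisible modes form an open subset of $\E$ that contains every homogeneous model.
\end{theorem}

\begin{proof}
By compactness, some open $O\Subset\tilde\omega$ meets every geodesic. We use the resolvent form of the geometric control theorem \cite{BLR,BZ}: for large real $k$,
\[
\|u\|_{L^2}\le Ck^{-1}\|(\Delta+k^2)u\|_{L^2}+C\|u\|_{L^2(O)}.
\]
Apply it to the part of $u$ with $||\xi|-k|\le1$. On the other frequencies, $||\xi|^{2\sigma}-k^{2\sigma}|\ge k^{2\sigma-1}/C$. We obtain
\[
\|u\|_{L^2}\le Ck^{1-2\sigma}\|(A-k^{2\sigma})u\|_{L^2}+C\|u\|_{L^2(O)}.
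\]

Let $p$ be an invisible mode with $\|p\|_{L^2}=1$. The following bounds are locally uniform in $\mo$. We have $\|(d_iA-\Lambda)p_i\|_{L^2}\le C$, so $|\operatorname{Im}\Lambda|\le C$ and $\operatorname{Re}\Lambda\ge-C$. If $\operatorname{Re}\Lambda\to\infty$, the estimate with $d_1k^{2\sigma}=\operatorname{Re}\Lambda$ gives $\|p_1\|_{L^2}\to0$. On $O$ we have $I_*p_2=d_1Ap_1$, so $\|p_2\|_{L^2(O)}\le C\|p_1\|_{L^2}$ by \eqref{eq:kernel}. The estimate with $d_2k^{2\sigma}=\operatorname{Re}\Lambda$ then gives $\|p_2\|_{L^2}\to0$, a contradiction.

Thus $\Lambda$ and $\|p\|_{H^{2\sigma}}$ are locally bounded. By compactness, the models that have an invisible mode form a closed set. By Lemma \ref{lem:hom} and \eqref{eq:inv}, this set contains no homogeneous model.
\end{proof}

\subsection{Discussion}
The fractional simulations in \cite{Ah} use $d_1=0.08$, $d_2=0.02$ and $\sigma\in\{0.55,0.8\}$. Their constant rates give $\beta b/(a_1a_2)\approx8.1>1$, so there is a homogeneous endemic equilibrium. All three vaccination regions listed there miss the strip $0.9<x_1<0.95$. In each of these configurations, the linearization with fixed treatment is null controllable by Lemma \ref{lem:hom}. By Theorem \ref{thm:generic}, it loses this property under a generic small continuous change of $a_1,a_2,b$.

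The modes constructed here decay quickly. They obstruct steering, but they do not obstruct stabilization and do not conflict with the lower infection peaks computed in \cite{Ah}. We have not treated $d_1=d_2$, $\sigma\le1/2$, other incidence functions, or treatment used as a second time-dependent control.

\end{document}
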